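# A Short Convergence Proof for Yosida Approximation Iterative Methods with a Corrected Step Size

Claude

*Autonomous unpublished manuscript*

Dilshad, Aljohani, Akram and Khidir stated a weak and a strong convergence theorem for two Yosida approximation methods for consistent split maximal monotone inclusions in real Hilbert spaces. We give a short, self-contained proof of both theorems when the linear operator $A$ satisfies $\|A\|\le 1$, and we show that both are false as stated for every $A$ with $\|A\|>1$. Once one step size is capped, the same proof gives both conclusions for every bounded $A$ under the original hypotheses. The cap needs no knowledge of $\|A\|$ and changes nothing when $\|A\|\le1$. The proof of strong convergence uses no case distinction, no preliminary bound on the iterates and no asymptotic regularity.

## 1. Introduction

Split problems ask for a solution of one problem whose image under a linear operator solves another. They began with the split feasibility problem of Censor and Elfving [1], which Censor, Gibali and Reich [2] extended to variational inequalities. Moudafi [3] then introduced the split monotone variational inclusion problem:

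$$\text{find } x\in H_1 \text{ such that } 0\in (V_1+G_1)(x) \text{ and } 0\in (V_2+G_2)(Ax). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $V_i:H_i\to H_i$ and $G_i:H_i\to2^{H_i}$ are monotone. We write $\Delta$ for the solution set.

The methods of Moudafi [3] and Byrne et al. [4] require a bound on $\|A\|$. For related problems, López et al. [5] and Cui and Wang [6] avoided this by taking a step proportional to $\|g\|^2/\|A^*g\|^2$, where $g$ is the current residual in $H_2$. Dilshad et al. [7] used the Yosida approximations $J_i$ of $V_i+G_i$ to form

$$u_n=x_n-\gamma_nJ_1x_n,\qquad v_n=u_n-\mu_nA^*J_2Au_n, \tag{2}$$

with self-adaptive steps $\gamma_n,\mu_n$. Their Theorem 6 asserts that the iteration $x_{n+1}=v_n$ converges weakly to a solution. Their Theorem 7 asserts that

$$x_{n+1}=(1-\beta_n)u_n+\alpha_n(v_n-u_n) \tag{3}$$

converges strongly to the solution of least norm.

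These assertions cannot be proved in the generality printed. A factor $A^*$ is lost in [7, (24)], and for every $A$ with $\|A\|>1$ there are admissible data for which both iterations diverge (Proposition 7). We prove both theorems, unchanged, for every $A$ for which they are true, namely $\|A\|\le1$. For larger $A$ we prove them in two forms: with a capped step and no extra hypothesis (Corollary 5), and with the original step under a sharp extra bound on the parameters (Corollary 6).

The arguments of [7] use lemmas of Opial [8], Xu [9] and Maingé [10], and treat monotone and nonmonotone error sequences separately. Shorter routes are known for iterations of Halpern type [11], such as (3). One may invoke a general convergence theorem for strongly quasinonexpansive sequences [12], as Aoyama does in [13], which moves the work into that theorem. Barros et al. [14], working in finite dimensions, use a scalar lemma with a subsequence condition.

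The argument closest to ours avoids the two cases by placing the residual, divided by $\beta_n$, inside the error term of Xu's lemma; see Yao et al. [15] and Wang and Xu [16]. In its usual form it still has to bound the iterates, show that an upper limit is finite, prove $x_{n+1}-x_n\to0$ along a subsequence, and apply the variational characterization of the projection.

We keep that device and remove these four steps by two choices. First, we write (3) as $x_{n+1}=(1-\beta_n)y_n$ and measure the error at $y_n$. The residual and the error term then refer to the same iterate. Second, we express the error term through norms instead of an inner product. Any iterate at which this term is positive then lies in a fixed ball automatically. Both choices have precedents. The shift from $x_n$ to $y_n$ is the one that links Halpern and Tikhonov–Mann iterations [17], and comparison of norms is standard in Tikhonov regularization [18, 19]. The simplification comes from combining them.

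Section 2 recalls the facts we need about Yosida approximations, and Section 3 states the algorithms. Section 4 contains the convergence proofs, and Section 5 the counterexample.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence in a real Hilbert space $H$. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and the norm is weakly lower semicontinuous. A nonempty closed convex set $C$ has a unique point of least norm, denoted by $P_C(0)$.

Let $M:H\to2^H$ be maximal monotone and let $\lambda>0$. By maximality, $M^{-1}(0)$ is the intersection of the sets $\{x:\langle w,y-x\rangle\ge0\}$ over all $y\in H$ and $w\in My$, so it is closed and convex. By Minty's theorem [20], the resolvent $R=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$. The Yosida approximation of $M$ is $J=(I-R)/\lambda$. The following properties are standard.

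**Lemma 1.** *For all $x,y\in H$:*

*(i) $Jx=0$ if and only if $0\in Mx$;*

*(ii) $\langle Jx-Jy,x-y\rangle\ge\lambda\|Jx-Jy\|^2$, and in particular $J$ is Lipschitz;*

*(iii) if $w_k\rightharpoonup x$ and $Jw_k\to0$, then $Jx=0$.*

*Proof.* Both conditions in (i) say that $Rx=x$. Since $Jx\in M(x-\lambda Jx)$, part (ii) is the monotonicity of $M$. For (iii), let $k\to\infty$ in $\lambda\|Jw_k-Jx\|^2\le\langle Jw_k-Jx,w_k-x\rangle$ to get $\lambda\|Jx\|^2\le0$. □

## 3. Yosida Approximation Iterative Methods

Throughout, as in [7], the operators $V_i+G_i$ are maximal monotone and $\Delta\ne\emptyset$. Let $J_i$ be the Yosida approximation of $V_i+G_i$ with parameter $\lambda_i>0$. By Section 2, the set $\Delta=\{z:J_1z=0,\ J_2Az=0\}$ is closed and convex. Put $\theta=\min\{2\lambda_1,2\lambda_2\}$ and assume, again as in [7], that $\inf_n\tau_n(\theta-\tau_n)>0$. Equivalently,

$$0<\inf_n\tau_n\le\sup_n\tau_n<\theta. \tag{4}$$

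Fix $\kappa>0$. Given $x_n$, put

$$f_n=J_1x_n,\qquad u_n=x_n-\gamma_nf_n,\qquad g_n=J_2Au_n,\qquad v_n=u_n-\mu_nA^*g_n,$$

where

$$\gamma_n=\frac{\tau_n\|f_n\|}{\|f_n\|+\|A^*J_2Ax_n\|},\qquad 
\mu_n=\tau_n\min\left\{\frac{\|g_n\|}{\|J_1u_n\|+\|A^*g_n\|},\ \frac{\kappa\|g_n\|^2}{\|A^*g_n\|^2}\right\}. \tag{5}$$

A quotient with zero denominator is read as $0$.

**Algorithm 1.** Choose $x_0\in H_1$ and set $x_{n+1}=v_n$.

**Algorithm 2.** Choose $x_0\in H_1$ and $\alpha_n,\beta_n\in(0,1)$, and set $x_{n+1}=(1-\beta_n)u_n+\alpha_n(v_n-u_n)$.

The *original algorithms* of [7] are obtained by deleting the second entry of the minimum in (5). That entry, the *cap*, is a step of the kind used in [5, 6].

For $z\in\Delta$, Lemma 1(ii) gives

$$\langle f_n,x_n-z\rangle\ge\lambda_1\|f_n\|^2,\qquad\langle A^*g_n,u_n-z\rangle\ge\lambda_2\|g_n\|^2. \tag{6}$$

In particular, $A^*g_n=0$ forces $g_n=0$. Hence a denominator in (5) vanishes only if its numerator does. If $g_n\neq0$, the first entry of the minimum is at most

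$$\frac{\|g_n\|}{\|A^*g_n\|}\le\frac{\|A\|\,\|g_n\|^2}{\|A^*g_n\|^2}.$$

Therefore, *when $\kappa\ge\|A\|$, Algorithms 1 and 2 are exactly the original algorithms.*

## 4. Main Results

We treat the algorithms together by setting $\alpha_n=1$ and $\beta_n=0$ for Algorithm 1. With $\rho_n=\alpha_n/(1-\beta_n)$, both take the form

$$y_n=u_n-\rho_n\mu_nA^*g_n,\qquad x_{n+1}=(1-\beta_n)y_n. \tag{7}$$

We use the residual $r_n=\gamma_n\|f_n\|^2+\mu_n\|g_n\|^2$ and the conditions

$$\beta_n\to0,\qquad\liminf_{n\to\infty}\alpha_n>0,\qquad\kappa\limsup_{n\to\infty}\alpha_n\tau_n<2\lambda_2. \tag{8}$$

For $\kappa=1$, the last condition follows from (4).

**Lemma 2.** *Assume (8).*

*(i) There is $c>0$ such that $\|y_n-z\|^2\le\|x_n-z\|^2-cr_n$ for all large $n$ and all $z\in\Delta$.*

*(ii) If $x_n\rightharpoonup p$ and $r_n\to0$ along some subsequence, then $p\in\Delta$.*

*Proof.* (i) By (5), $\gamma_n\le\tau_n$ and $\mu_n\|A^*g_n\|^2\le\kappa\tau_n\|g_n\|^2$. Expanding the squares and using (6), we get

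$$\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-(2\lambda_1-\tau_n)\,\gamma_n\|f_n\|^2,\\
\|y_n-z\|^2&\le\|u_n-z\|^2-\rho_n(2\lambda_2-\kappa\rho_n\tau_n)\,\mu_n\|g_n\|^2.
\end{aligned}$$

By (4) and (8), both $2\lambda_1-\tau_n$ and $\rho_n(2\lambda_2-\kappa\rho_n\tau_n)$ eventually exceed some $c>0$. Add the two inequalities.

(ii) We work along the subsequence. There $x_n$ is bounded. Since the $J_i$ are Lipschitz and $\gamma_n<\theta$, the points $u_n$ are bounded too, and the three denominators in (5) are at most some $K>0$. Hence

$$Kr_n\ge\tau_n\left(\|f_n\|^3+\min\{\|g_n\|^3,\kappa\|g_n\|^4\}\right),$$

so $f_n\to0$ and $g_n\to0$ by (4). Then $u_n=x_n-\gamma_nf_n\rightharpoonup p$ and $Au_n\rightharpoonup Ap$. Lemma 1(iii) gives $J_1p=0$ and $J_2Ap=0$. □

**Theorem 3.** *In the setting of Section 3, suppose that $\kappa\limsup_n\tau_n<2\lambda_2$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Delta$.*

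*Proof.* This is Opial's argument [8]. Here $y_n=x_{n+1}$, so Lemma 2(i) shows that $\|x_n-z\|$ converges for each $z\in\Delta$ and that $r_n\to0$. Thus $\{x_n\}$ is bounded, and by Lemma 2(ii) its weak cluster points lie in $\Delta$. If $p$ and $q$ are two of them, then

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

**Theorem 4.** *In the setting of Section 3, suppose that (8) holds and $\sum_n\beta_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $z=P_\Delta(0)$.*

*Proof.* Put $a_n=\|y_n-z\|^2$. Since $x_{n+1}=(1-\beta_n)y_n$, expanding the squares gives

$$\|x_{n+1}-z\|^2=(1-\beta_n)a_n+\beta_n\|z\|^2-\frac{\beta_n}{1-\beta_n}\|x_{n+1}\|^2.$$

By Lemma 2(i) at the index $n+1$, it follows that for large $n$

$$a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n,\qquad\delta_n:=\|z\|^2-\|x_{n+1}\|^2-\frac{c\,r_{n+1}}{\beta_n}. \tag{9}$$

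Fix $\varepsilon>0$, and suppose that $\delta_n>\varepsilon$ for infinitely many $n$. Along these indices,

$$\|x_{n+1}\|^2\le\|z\|^2-\varepsilon\qquad\text{and}\qquad c\,r_{n+1}\le\beta_n\|z\|^2\to0.$$

A subsequence of these $x_{n+1}$ therefore converges weakly to some $p$ with $\|p\|<\|z\|$, and $p\in\Delta$ by Lemma 2(ii). This contradicts the choice of $z$.

So (9) gives $a_{n+1}-\varepsilon\le(1-\beta_n)(a_n-\varepsilon)$ from some index $m$ on. Because $\sum_n\beta_n=\infty$,

$$a_{n+1}-\varepsilon\le(a_m-\varepsilon)\prod_{k=m}^{n}(1-\beta_k)\to0.$$

As $\varepsilon$ was arbitrary, $y_n\to z$. Hence $x_{n+1}=(1-\beta_n)y_n\to z$. □

We now return to the statements of [7]. Its Theorem 6 imposes only (4) on the parameters, and its Theorem 7 adds

$$\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\lim_{n\to\infty}(1-\alpha_n)\alpha_n>0. \tag{10}$$

For $\kappa=1$ we obtain both conclusions under exactly these hypotheses, with steps that do not involve $\|A\|$.

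**Corollary 5.** *In the setting of Section 3, let $\kappa=1$ and let $A$ be any bounded linear operator. Then Algorithm 1 converges weakly to a point of $\Delta$. If (10) holds, Algorithm 2 converges strongly to $P_\Delta(0)$.*

*Proof.* By (4), $\sup_n\alpha_n\tau_n\le\sup_n\tau_n<2\lambda_2$, and (10) implies $\liminf_n\alpha_n>0$. Apply Theorems 3 and 4. □

**Corollary 6.** *In the setting of Section 3, the original algorithms of [7] have the following properties.*

*(i) If $\|A\|\limsup_n\tau_n<2\lambda_2$, the first converges weakly to a point of $\Delta$.*

*(ii) If (10) holds and $\|A\|\limsup_n\alpha_n\tau_n<2\lambda_2$, the second converges strongly to $P_\Delta(0)$.*

*In particular, Theorems 6 and 7 of [7] hold as stated whenever $\|A\|\le1$.*

*Proof.* Apply Theorems 3 and 4 with $\kappa=\max\{1,\|A\|\}$, for which the cap is inactive. If $\|A\|\le1$, both inequalities follow from (4). □

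*Remark.* Corollaries 9 and 10 of [7] assert strong convergence of (3) with $\beta_n=0$. Under (8), the proof of Theorem 3 gives weak convergence for that scheme, but strong convergence can fail. With $A=0$, $V_1=V_2=0$, $G_2=0$ and $\lambda_1=\lambda_2=\tau_n=1$, the scheme is the proximal point algorithm $x_{n+1}=(I+G_1)^{-1}x_n$. Güler [21] showed that this need not converge strongly in $\ell^2$, even when $G_1$ is a subdifferential with a zero.

## 5. Numerical Example

The following example shows that the restrictions in Corollary 6 cannot be dropped.

**Proposition 7.** *Let $A:H_1\to H_2$ be any bounded linear operator with $\|A\|>1$. There are data satisfying all hypotheses of Theorems 6 and 7 of [7] for which both original algorithms give $\|x_n\|\to\infty$.*

*Proof.* Choose a unit vector $e\in H_2$ with $s:=\|A^*e\|>1$. Let $V_1,V_2,G_1$ be zero, let $G_2$ be the normal cone operator of the hyperplane $e^\perp$, and let $\lambda_1=\lambda_2=1$. These operators are maximal monotone, and $0\in\Delta$. The resolvent of $G_2$ is the projection onto $e^\perp$, so

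$$J_1=0,\qquad J_2y=\langle y,e\rangle e.$$

Take $\tau_n=\tau\in(0,2)$, $\alpha_n=\alpha\in(0,1)$ and $\beta_n=1/(n+5)$. Then (4) and (10) hold.

If $x_n=tA^*e$ with $t\ne0$, then $u_n=x_n$, $g_n=ts^2e$ and $A^*g_n=s^2x_n$. The original step is therefore $\mu_n=\tau/s$. Starting from a nonzero multiple of $A^*e$, the two algorithms become

$$x_{n+1}=(1-\tau s)x_n\qquad\text{and}\qquad x_{n+1}=(1-\beta_n-\alpha\tau s)x_n. \tag{11}$$

Since $s>1$, we may choose $\tau$ and $\alpha$ with $\alpha\tau s>2$. Both factors in (11) then have modulus at least $\alpha\tau s-1>1$. □

Now let $H_1=H_2=\mathbb R$, so that $s=\|A\|$. If $\tau s=2$, the first recursion in (11) is $x_{n+1}=-x_n$. If $\alpha\tau s=2$, the second is $x_{n+1}=-(1+\beta_n)x_n$. Neither converges, so equality cannot be allowed in either part of Corollary 6.

With the cap and $\kappa=1$, the step at a nonzero iterate is $\tau/s^2$, and $s$ is replaced by $1$ in (11). For $Ax=6x$, $\tau=1$, $\alpha=1/2$ and $x_0=1$, the iterates are as follows, to three decimals.

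| Method | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| Algorithm 1, original step | $-5$ | $25$ | $-125$ | $625$ |
| Algorithm 1, capped step | $0$ | $0$ | $0$ | $0$ |
| Algorithm 2, original step | $-2.2$ | $4.767$ | $-10.214$ | $21.705$ |
| Algorithm 2, capped step | $0.3$ | $0.1$ | $0.036$ | $0.013$ |

## 6. Conclusions

For a given operator $A$, Theorems 6 and 7 of [7] hold for all admissible data exactly when $\|A\|\le1$. Capping the second step size extends both to every bounded $A$ without using its norm. In both settings, weak and strong convergence follow from Lemma 2. The strong convergence proof reduces to one observation: if the error term in (9) exceeded a fixed $\varepsilon>0$ infinitely often, there would be a solution of smaller norm than $P_\Delta(0)$.
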